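# Arcs and Wings of the "One Way" Model by Counting Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the large $N$ density of states of the "one way" ring of Feinberg and Zee, for independent real site energies with any common distribution. Following the phase of the characteristic polynomial down one vertical line, we count the eigenvalues to the right of that line with an error less than one. The law of large numbers then gives the arcs and the wings together. We recover the transitions of the sign and Lorentzian models. For site energies with a finite logarithmic moment, the same count expresses the density of states of the Hatano–Nelson ring through the Hermitian one.

## 1. Introduction

Hatano and Nelson [1] described the depinning of vortex lines by a particle which hops asymmetrically around a disordered ring. The spectrum of this particle consists of complex arcs together with real "wings". To obtain this picture analytically, Feinberg and Zee [2] introduced the "one way" Hamiltonian

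$$H_{ij}=\delta_{i+1,j}+w_i\,\delta_{i,j},\qquad i,j\in\mathbb Z/N\mathbb Z, \tag{1}$$

where $w_1,w_2,\dots$ are independent real random variables with common distribution $P$. Only the identity and the full cycle contribute to the determinant, so

$$\det(z-H)=p(z)-1,\qquad p(z)=\prod_{j=1}^N(z-w_j). \tag{2}$$

We take as the main theorem of [2] its large $N$ density of states for (1). For Lorentzian disorder of width $\gamma$, this consists of two circular arcs and two wings, and the arcs disappear at $\gamma=1$. For $w=\pm r$, it is carried by the curve $|z^2-r^2|=1$. (The Lorentzian result is also given in [2] in a finite $N$ form. That form is not correct near the real axis, as we explain in the Appendix.)

We prove the result for every $P$. Write $z=x+iy$, let $\langle\cdot\rangle$ denote the disorder average, and define

$$
\begin{aligned}
U(z)&=\langle\log|z-w|\rangle\in(-\infty,+\infty]\qquad(y>0),\\
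Y(x)&=\inf\{y>0:\ U(x+iy)>0\},\\
F(x)&=\frac1\pi\,\big\langle\arg\big(x+iY(x)-w\big)\big\rangle .
\end{aligned}\tag{3}
$$

Here $\arg$ takes values in $[0,\pi]$, and $\arg 0=0$. Since $U\ge\log y$, we have $0\le Y\le1$.

**Theorem.** *Let $P$ be any probability distribution on $\mathbb R$, and let $E_1,\dots,E_N$ be the eigenvalues of (1), with multiplicity. With probability one, $\rho_N=\frac1N\sum_k\delta_{E_k}$ converges weakly to the distribution $\rho$ of*

$$X\pm iY(X),\qquad\text{where }\ \mathrm{Prob}(X>x)=F(x) \tag{4}$$

*and the sign is chosen by an independent fair coin.*

By bounded convergence, the averaged density $\langle\rho_N\rangle$ has the same limit.

The limit itself is known. Brézin and Zee [3] extended the Lorentzian solution to two way hopping. Feinberg and Zee [4] found the curve $U=0$ and the wing density for general $P$ by asking which term of (2) dominates. Their argument is very short, but, as they note, it is not a rigorous limit theorem. Spectra and pseudospectra for bounded disorder were studied in [5].

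Rigorous proofs, for two way hopping, are due to Goldsheid and Khoruzhenko. Their first proof [6] uses potential theory. Applied to (1), this method requires showing that $N^{-1}\log|p-1|$ converges as a distribution in spite of its singularities, and then finding the distributional Laplacian of $\max(U,0)$, forks included. Their second proof [7] is simpler and is the closest to ours. It follows the phase of the determinant *along* the finite $N$ arcs, after showing by a quantitative implicit function theorem that these arcs converge with their derivatives. It counts the eigenvalues on closed pieces of the arcs, away from the real axis.

We take from [4, 6, 7] the monotonicity of $U$ in $y$, and from [7] the use of the phase as a counting function. Our simplification is to follow the phase *across* the spectrum, on a vertical line. This is the classical way of counting roots in a half plane, and we compare phases as in the proof of Rouché's theorem. It gives a single inequality, (6) below, which holds over arcs, wings and forks alike. We therefore need no Laplacian, no estimate of the determinant near its zeros, and no smoothness of the curve.

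Sections 2 and 3 contain the whole proof. The later sections give examples and extensions.

## 2. Counting eigenvalues along a vertical line

Nothing in this section is random. Let $p(z)=A\prod_{j=1}^N(z-w_j)$ with $A>0$ and all $w_j$ real, and let $E_1,\dots,E_N$ be the roots of $p=1$. They are symmetric under complex conjugation. In (2) we have $A=1$.

Put $U_N=N^{-1}\log|p|$ and $P_N=N^{-1}\sum_j\delta_{w_j}$. Define $Y_N$ and $F_N$ by (3), with $U_N$ and $P_N$ in place of $U$ and $P$.

Each factor $|x+iy-w_j|$ increases strictly with $|y|$. Hence $|p(x+iy)|=1$ can hold only at $|y|=Y_N(x)$, and so

$$|\mathrm{Im}\,E_k|=Y_N(\mathrm{Re}\,E_k). \tag{5}$$

It remains to locate the real parts. Let $n(x)$ be the number of $k$ with $\mathrm{Re}\,E_k>x$. We claim that *if no $E_k$ has real part $x$, then*

$$\big|\,n(x)-NF_N(x)\,\big|<1. \tag{6}$$

Let $z=x+iy$ descend from $y=\infty$ to $y=0$. Follow continuously the phase

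$$\phi(y)=\sum_k\arg(z-E_k)$$

of $p(z)-1$, starting each term at $\pi/2$. A term stays in $(-\pi/2,\pi/2)$ if $E_k$ lies to the left of the line, and in $(\pi/2,3\pi/2)$ if it lies to the right. At $y=0$, conjugating $E_k$ reflects the term about $0$ in the first case and about $\pi$ in the second. Therefore

$$\phi(0)=\pi\,n(x).$$

We now split the descent at the height $Y_N=Y_N(x)$.

*Above this height*, for $y\ge Y_N$, we have $|p|\ge1$ and $p\neq1$. Thus $(p-1)/p=1-1/p$ has positive real part, and it tends to $1$ at infinity. So $\phi$ stays within $\pi/2$ of the phase $\sum_j\arg(z-w_j)$ of $p$. In particular,

$$|\phi(Y_N)-\pi NF_N(x)|<\pi/2 .$$

*Below this height*, if $Y_N>0$, we have $|p|\le1$ and $p\ne1$. Thus $1-p$ has positive real part, and it is real at $y=0$. Hence

$$|\phi(0)-\phi(Y_N)|<\pi/2 ,$$

which is also true if $Y_N=0$. Adding the two inequalities proves (6).

## 3. Many impurities and the large $N$ limit

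By the strong law of large numbers, with probability one $P_N\to P$ weakly and $U_N\to U$ at all rational points of the upper half plane. The law applies even if $U=+\infty$, because $\log|z-w|\ge\log y$. Fix such a realization. The gradient of $\log|z-w|$ has length at most $1/y$, so

$$U_N(z_N)\to U(z)\qquad\text{whenever } z_N\to z,\quad \mathrm{Im}\,z>0. \tag{7}$$

If $\langle\log(1+|w|)\rangle<\infty$, then $U$ is finite, continuous and strictly increasing in $y$. Otherwise $U\equiv+\infty$ and $Y\equiv0$.

*The heights converge.* Let $x_N\to x$. If $a>Y(x)$, then $U(x+ia)>0$, so (7) gives $Y_N(x_N)\le a$ for large $N$. If $0<a<Y(x)$, then $U(x+ia)<0$, so $Y_N(x_N)\ge a$ for large $N$. Thus $Y_N(x_N)\to Y(x)$. The same argument with $U$ in place of $U_N$ shows that $Y$ is continuous. It follows that

$$Y_N\to Y\quad\text{uniformly on bounded sets.} \tag{8}$$

*The counts converge.* Fix an $x$ which is neither an atom of $P$ nor the real part of an eigenvalue for any $N$. This excludes only countably many points. The function $(w,y)\mapsto\arg(x+iy-w)$ is bounded on $\mathbb R\times[0,\infty)$, and it is continuous except at $(x,0)$. The measures $P_N\otimes\delta_{Y_N(x)}$ converge weakly to $P\otimes\delta_{Y(x)}$, which gives that point no mass. Hence $F_N(x)\to F(x)$, and by (6)

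$$n(x)/N\to F(x). \tag{9}$$

*The limit is a probability distribution.* If $U\equiv+\infty$, then $F(x)=\mathrm{Prob}(w>x)$. Suppose that $U$ is finite. For $0<y\le1$,

$$U(x+iy)\le P(\{x\})\log y+U(x+i),$$

so $Y(x)>0$ at every atom of $P$. Dominated convergence then shows that $F$ is continuous everywhere. Since $Y$ is bounded, it also gives $F(-\infty)=1$ and $F(+\infty)=0$. By (9), $F$ is non-increasing.

In both cases the variable $X$ in (4) exists, and (9) says that the real parts $x_k=\mathrm{Re}\,E_k$ converge to it in distribution. For bounded continuous $f$, (5) and conjugation symmetry give

$$\int f\,d\rho_N=\frac1{2N}\sum_k\Big[f\big(x_k+iY_N(x_k)\big)+f\big(x_k-iY_N(x_k)\big)\Big].$$

All but an arbitrarily small fraction of the $x_k$ lie in a fixed bounded interval. There (8) lets us replace $Y_N$ by $Y$. The right hand side therefore tends to $\int f\,d\rho$, and the theorem is proved. ∎

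## 4. Arcs, wings and critical transitions

We first take the sign distribution, $w=\pm r$ with equal probabilities. Here $U=\frac12\log|z^2-r^2|$, so $Y(x)>0$ exactly when $|x^2-r^2|<1$. At such $x$, the point $z=x+iY(x)$ satisfies $z^2-r^2=e^{2\pi iF(x)}$. At all other $x$, $F$ equals $0$, $\frac12$ or $1$. Since $F$ is continuous, $F(X)$ is uniform on $[0,1]$. Thus $\rho$ is the distribution of

$$\pm\sqrt{r^2+e^{i\theta}},\qquad\theta\ \text{uniform on }[0,2\pi). \tag{10}$$

There are no wings, and the curve splits into two lobes when $r$ exceeds $r_c=1$.

We next take the Lorentzian density $\gamma/[\pi(w^2+\gamma^2)]$. Closing the $w$ contour in the lower half plane gives

$$\langle\log(z-w)\rangle=\log(z+i\gamma),\qquad y>0. \tag{11}$$

The real part of (11) determines $Y$. The imaginary part, which extends to $y=0$ by dominated convergence, determines $F$. For $\gamma<1$ put $x_c=\sqrt{1-\gamma^2}$. Then

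$$
\begin{aligned}
&Y(x)=\sqrt{1-x^2}-\gamma, &&\pi F(x)=\arccos x, &&|x|<x_c,\\
&Y(x)=0, &&\pi F(x)=\arg(x+i\gamma), &&|x|\ge x_c .
\end{aligned}\tag{12}
$$

The first line describes the arc $e^{i\theta}-i\gamma$, $\sin\theta>\gamma$, and its mirror image, each with the uniform weight $d\theta/2\pi$. Together they carry the fraction $(2/\pi)\arccos\gamma$ of the spectrum. The second line describes the wings, with density

$$-F'(x)=\frac{\gamma}{\pi(x^2+\gamma^2)},\qquad|x|>x_c. \tag{13}$$

For $\gamma\ge\gamma_c=1$ the second line of (12) holds for all $x$, and the arcs are gone. These are the results of [2].

For general $P$ we can also put (4) in the familiar form of [4, 6]. If $U\equiv+\infty$, then $\rho=P$, so assume that $U$ is finite. Let $g(z)=\langle(z-w)^{-1}\rangle$. Where $Y>0$ the curve is smooth, because $\partial_yU>0$. Along it $U=0$, so $g\,dz=i\pi\,dF$. Each arc therefore carries the weight

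$$\frac1{2\pi}\,|g(z)|\,|dz|. \tag{14}$$

For the wings, put $U(x)=\langle\log|x-w|\rangle$. By monotone convergence, the closed set $K=\{Y=0\}$ equals $\{x:U(x)\ge0\}$. At each $x\in K$, the variables $X$ and $w$ have no atom and have the same probability of exceeding $x$. They therefore give the same mass to each interval of $\mathbb R\setminus K$. Subtracting these masses, we see that their distributions agree on $K$:

$$\rho\big|_{\mathbb R}=P\big|_{\{U\ge0\}} . \tag{15}$$

## 5. Localization on the wings

A weak limit does not distinguish real eigenvalues from nearly real ones. We now show that *if $\langle\log(1+|w|)\rangle<\infty$ and $P\{U=0\}=0$, then the fraction $R_N$ of exactly real eigenvalues of (1) converges in mean to $\rho(\mathbb R)$.* Both conditions hold for the Lorentzian. The argument makes precise a heuristic of [4]. For two way hopping with bounded disorder, the harder question of exact reality was settled by Goldsheid and Sodin [8].

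For $N\ge2$ put $d_j=N^{-1}\min_{k\ne j}|w_j-w_k|$. Say that site $j$ *pins* if

$$d_j\prod_{k\ne j}|w_j-w_k|>e. \tag{16}$$

In that case $|p(w_j\pm d_j)|>e\,(1-1/N)^{N-1}>1$, and the two values have opposite signs. So there is a real eigenvalue $E$ with $|E-w_j|<d_j$. These open intervals are disjoint for different $j$.

Condition on $w_1=x$, where $U(x)>0$. Then $\log|x-w|$ is integrable. Almost surely, therefore, $N^{-1}\sum_{k=2}^N\log|x-w_k|\to U(x)$, and the largest summand in absolute value is $o(N)$. The latter gives $\log d_1=o(N)$, so site $1$ pins for all large $N$. By symmetry among the sites and Fatou's lemma,

$$\liminf\,\langle R_N\rangle\ge P\{U>0\}=\rho(\mathbb R).$$

Since $\mathbb R$ is closed, the theorem gives $\limsup R_N\le\rho(\mathbb R)$ almost surely. As $0\le R_N\le1$, the two bounds imply convergence in mean.

The wave function at a pinning site follows from $\psi_{i+1}=(E-w_i)\psi_i$. For $k\ne j$, the ratio $|E-w_k|/|w_j-w_k|$ is within $1/N$ of one. Thus

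$$\bigg|\log\Big|\frac{\psi_{j-m}}{\psi_j}\Big|+\sum_{k=1}^m\log|w_j-w_{j-k}|\,\bigg|\le1,\qquad 0\le m<N. \tag{17}$$

Given $w_j=x$, the summands are independent with mean $U(x)$. The localization length is therefore $1/U(x)$, as found in [4]. For the Lorentzian it equals $2/\log(x^2+\gamma^2)$, which diverges at the forks.

The same reasoning covers the one way ring with a single impurity, where $p=z^{N-1}(z-w)$. If $|w|>1$, then (16) holds for large $N$. This gives a real eigenvalue $E\to w$ with $\psi_{1-m}=E^{-m}\psi_1$, and hence the localization length $1/\log|E|$ of [2]. There is no other outlier. Indeed, for fixed $R>1$ with $R\ne|w|$, we eventually have $|p|>1$ on $|z|=R$. By Rouché's theorem, $p-1$ and $p$ then have equally many roots outside this circle.

## 6. "Two way" hopping

Finally we consider the Hatano–Nelson Hamiltonian

$$H(h)_{ij}=\frac t2\big(e^h\delta_{i+1,j}+e^{-h}\delta_{i,j+1}\big)+w_i\delta_{i,j},\qquad t,h>0,\quad N\ge3,$$

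with independent, identically distributed real $w_i$ and $\langle\log(1+|w|)\rangle<\infty$. In the determinant only the two full cycles depend on $h$. This gives an identity used in [7],

$$\det\big(z-H(h)\big)=\det\big(z-H(0)\big)-c_N,\qquad c_N=2(t/2)^N(\cosh Nh-1). \tag{18}$$

Since $H(0)$ is Hermitian, Section 2 applies to $p(z)=\det(z-H(0))/c_N$.

In place of the law of large numbers we use a standard fact about the Hermitian ring ([9]; see also [7, Proposition 2.5]). With probability one, the eigenvalue distribution of $H(0)$ converges weakly to a non-random probability measure $\nu$, and for all non-real $z$

$$\frac1N\log|\det(z-H(0))|\to\int\log|z-\lambda|\,d\nu(\lambda)<\infty .$$

Section 3 now applies word for word, with $\nu$ in place of $P$ and with

$$U(z)=\int\log|z-\lambda|\,d\nu(\lambda)-\log\frac{te^h}{2}. \tag{19}$$

The only change is that the bound on $Y$ becomes $te^h/2$. So (4), (14) and (15) hold for $H(h)$ as well. This is the limit theorem of [6] in the case of constant hopping amplitudes and independent site energies.

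## 7. Conclusion

For the rings considered here, the real part of an eigenvalue fixes its imaginary part up to a sign. The real parts are counted by one phase, with an error of less than one eigenvalue at every $N$. Arcs and wings are then the two cases $Y>0$ and $Y=0$ of the same formula.

The argument depends on the roots of $p$ being real. It does not apply to the "clock" and hopping "sign" models of [2], whose hopping amplitudes have random phases.

## Appendix: The Lorentzian model at finite $N$

Let $g_N(z)=N^{-1}\sum_j(z-w_j)^{-1}$. By (2), the Green's function of one realization is

$$G_N(z)=\frac1N\,\mathrm{tr}\,\frac1{z-H}=\frac{g_N(z)}{1-1/p(z)}. \tag{A.1}$$

For Lorentzian disorder and $y>0$, we have $\langle(z-w)^{-k}\rangle=g^k$ with $g=1/(z+i\gamma)$. Expanding (A.1) in powers of $1/p$ and averaging term by term gives the formula of [2],

$$\langle G_N\rangle=\frac{g}{1-g^N}. \tag{A.2}$$

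This is valid for $y>1$, where $|p|\ge y^N>1$. For $0<y<1$ the series diverges with positive probability.

In fact (A.2) cannot hold throughout that strip. For $\gamma<1$ and large $N$, its poles would give the averaged density atoms at fixed non-real points $e^{2\pi ik/N}-i\gamma$. But a fixed $z$ is an eigenvalue with probability zero: given $w_2,\dots,w_N$, at most one value of $w_1$ solves $p(z)=1$.

The large $N$ consequences of (A.2) do hold for almost every realization. By (A.1) and (7), $G_N\to g$ where $U>0$ and $G_N\to0$ where $U<0$, in agreement with the limit of (A.2).

The equal spacing found in [2] also holds asymptotically, by the argument of [7]. Along a non-real arc of $|p|=1$, the phase of $p$ is monotone and changes at the rate $N|g_N|$ per unit length. The eigenvalues are the points where this phase is a multiple of $2\pi$. Now $g_N\to g$ locally uniformly for $y>0$, and $|g|=1$ on the limiting arc. Away from the forks, consecutive eigenvalues are therefore separated by the arc length $(2\pi+o(1))/N$.
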